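# Forgetting and Fixed Points in Distributed Knowledge Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting removes atoms from a formula while keeping what it says about the others. In the distributed knowledge logics $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$ and $\mathsf{S5}_n\mathbf D$ with $n\ge3$ agents, the result need not be expressible, contrary to a recent claim. This paper determines what forgetting defines in these three systems. Call a sentence of the modal $\mu$-calculus *anchored* if it is composed, by substitution, of sentences in each of which all groups share an agent. We prove that adding the forgetting of atoms to the language gives exactly the anchored sentences. These define exactly the $\mu$-definable properties of finite radius, and they form the least substitution-closed extension of the language with uniform interpolation. Three nested rounds, each forgetting finitely many atoms, always suffice, and for $n\ge3$ two do not. If auxiliary agents may also be forgotten, the whole $\mu$-calculus is obtained. Finally, we show that the variants of the three systems with propositional common knowledge have uniform interpolation exactly when $n\le2$.

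## 1 Introduction

A *uniform interpolant* of a formula is its strongest consequence that avoids given atoms. Its semantic counterpart is *forgetting*: a model satisfies the result of forgetting $p$ in $\phi$ when it is bisimilar, apart from $p$, to a model of $\phi$. This operation makes sense even when its result cannot be written in the original language. We ask what it adds to the language of distributed knowledge.

The use of bisimulation quantifiers for uniform interpolation goes back to Ghilardi and Zawadowski [GZ] and Visser [Vi]. Fang, Liu and van Ditmarsch [FLD] showed that forgetting adds nothing to $\mathsf K_n$, $\mathsf D_n$, $\mathsf T_n$, $\mathsf{K45}_n$, $\mathsf{KD45}_n$ and $\mathsf{S5}_n$. It adds nothing to the $\mu$-calculus either, whereas it raises propositional dynamic logic to the whole $\mu$-calculus [DH, Ho]. Extensions to special frame classes appear in [DLF, DL08]. Over unrestricted systems, quantifier prefixes and fixed point alternation are compared in [JL, DL06].

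Distributed knowledge is interpreted by intersections of accessibility relations, and its notion of bisimulation is due to Roelofsen [Ro]. Su [Su] proved uniform interpolation, for atoms and agents, over $\mathsf K$, $\mathsf{KD}$ and $\mathsf{KT}$. Murai, Liu and Sano [MLS] derived Craig interpolation over $\mathsf{K45}$, $\mathsf{KD45}$ and $\mathsf{S5}$ from analytic cut.

The closest work is that of Wang and Fang [WF], who define forgetting through collective $p$-bisimulation. They state that $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$ and $\mathsf{S5}_n\mathbf D$ are closed under it, with modal depth growing from $k+1$ to $2k+1$. This statement fails for $n\ge3$ (Subsection 4.1). We keep their definition, use none of their theorems, and identify the closure. Our results, for each of the three systems, are the following.

- Forgetting atoms never increases the *radius* of a $\mu$-definable property, that is, the distance up to which the model matters. The anchored sentences form the least substitution-closed extension with uniform interpolation (Section 4).
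- Forgetting atoms defines exactly the anchored properties, and three rounds suffice (Theorem 5.3). For $n\ge3$, two rounds do not suffice, and no finite set of $\mu$-definable connectives restores uniform interpolation (Theorem 5.7).
- Forgetting atoms and auxiliary agents defines exactly the $\mu$-calculus. One auxiliary agent is enough (Theorem 6.1).
- With propositional common knowledge, uniform interpolation holds exactly when $n\le2$ (Theorem 6.3). This settles the two systems left open in [WF].

Section 2 fixes notation and Section 3 develops the tools. Sections 4–6 prove the results above, and Section 7 concludes. One longer proof is deferred to the appendix.

## 2 Preliminaries

Let $\mathcal A=\{1,\dots,n\}$ be the agents. The letters $B,C$ range over *groups*, the nonempty subsets of $\mathcal A$, and $P$ ranges over finite sets of atoms. The language $\mathcal L_{\mathbf D}$ is built from countably many atoms by Boolean connectives and operators $\mathbf D_B$, with duals $\hat{\mathbf D}_B$. We write $\mathbf K_i$ for $\mathbf D_{\{i\}}$ and $\mathbf D_{12}$ for $\mathbf D_{\{1,2\}}$. In a Kripke model, $\mathbf D_B$ is the box of $R_B=\bigcap_{i\in B}R_i$.

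Throughout, $\mathsf L$ is one of $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$ and $\mathsf{S5}_n\mathbf D$. In an *$\mathsf L$-model* every $R_i$ is transitive and Euclidean. It is also serial in the second case and reflexive in the third. Consequently,
$$v\in R_B(w)\ \Longrightarrow\ R_B(v)=R_B(w).\tag{1}$$

A *property* is a class of pointed $\mathsf L$-models, and we identify a sentence with the property it defines. The *$k$-ball* of $(M,s)$ is the pointed submodel induced by the worlds reachable from $s$ in at most $k$ steps. A property has *radius at most $k$* if membership depends only on the isomorphism type of the $k$-ball.

A *system* is a set with a valuation and an arbitrary binary relation for each group. Models are systems via the relations $R_B$. A *$P$-variant* of a system differs from it only in the valuation of $P$. A *$P$-bisimulation* preserves the atoms outside $P$ and satisfies the forth and back conditions for every group. For models and $P=\{p\}$, this is the collective $p$-bisimulation of [WF].

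A *tree* is a rooted tree with a valuation in which every edge is labelled by one group. It is a system whose $B$-relation consists of the edges labelled exactly $B$. The *$\omega$-expansion* $\widehat K$ of a pointed system $(K,s)$ is its unravelling with $\omega$ copies of every edge. It is a tree bisimilar to $(K,s)$.

Let $\mathcal L_\mu$ be the set of sentences of the modal $\mu$-calculus with modalities $\mathbf D_B,\hat{\mathbf D}_B$. Sentences are in negation normal form, with distinct bound variables, and subformulas are understood as occurrences. The *alternation depth* is the greatest length of a chain of dependent variables bound alternately by $\mu$ and $\nu$. An upper bound on it is preserved by Boolean connectives, modalities and substitution of sentences.

We use the following standard facts [GTW, KMV].

- Sentences are bisimulation invariant and translate into monadic second-order logic (MSO).
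- Their evaluation games, between Eloise and Abelard, are parity games and are positionally determined. Eloise wins an infinite play if the greatest priority seen infinitely often is even.
- A modal parity automaton with $m$ priorities is equivalent to a sentence of alternation depth at most $m$. If its only priority is even, the sentence can be taken $\mu$-free.

We also use two published theorems.

**Theorem 2.1** (Janin and Walukiewicz [JW]). For every MSO sentence $\theta$ over systems there is $\theta^*\in\mathcal L_\mu$, with no additional atoms, that agrees with $\theta$ on all $\omega$-expansions.

**Theorem 2.2** (Pacheco [Pa]). For every $m$, some bimodal $\mu$-sentence is not equivalent, over models with two equivalence relations, to any sentence of alternation depth at most $m$.

## 3 Forgetting and Tree Methods

### 3.1 Forgetting and anchored sentences

**Definition 3.1** (Forgetting). For a property $X$, let $\tilde\exists P\,X$ be the class of pointed $\mathsf L$-models that are $P$-bisimilar to a member of $X$. Put $\tilde\forall P=\neg\tilde\exists P\neg$.

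Let $\mathcal F_0$ consist of the $\mathcal L_{\mathbf D}$-definable properties. Let $\mathcal F_{m+1}$ be the closure, under Boolean connectives and the $\mathbf D_B$, of the properties $\tilde\exists P\,X$ with $X\in\mathcal F_m$.

Thus $\tilde\exists p\,\phi$ is $dforget_{\mathsf L}(\phi,p)$ in the notation of [WF], and $\mathcal F_m$ is what $m$ nested rounds of forgetting define. Taking $P=\varnothing$ shows that $\mathcal F_m\subseteq\mathcal F_{m+1}$.

We write $\exists P\,X$ for ordinary propositional quantification: the class of models with a $P$-variant in $X$.

**Fact 3.2.** If $\exists P\,X$ is invariant under $P$-bisimulation, then it equals $\tilde\exists P\,X$. The same holds for $\forall$.

*Proof.* We have $X\subseteq\exists P\,X\subseteq\tilde\exists P\,X$, and the last class is the least invariant one containing $X$. ∎

**Definition 3.3** (Anchored sentences). Let $\mathcal L^i_\mu$ consist of the sentences all of whose groups contain the agent $i$. Propositional formulas have *rank* $0$. A sentence has rank $k+1$ if it results from a member of some $\mathcal L_\mu^i$ by substituting sentences of rank $k$ for atoms. A sentence is *anchored* if it has some rank.

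The anchored sentences include $\mathcal L_{\mathbf D}$ and are closed under substitution. For example, $\nu x.\,q\land\mathbf D_{12}x\land\mathbf D_{13}x$ is anchored, but $\nu x.\,q\land\mathbf K_2x\land\mathbf K_3x$ is not.

**Fact 3.4.** On an $\mathsf L$-model, a play of the evaluation game of a sentence of rank $k$, started at any position, stays within distance $k$ of its first world. Hence the sentence has radius at most $k$.

*Proof.* A play never leaves a substituted sentence. It therefore splits into at most $k$ stretches, each moving along a single transitive relation $R_i$. ∎

### 3.2 Closing trees

We use a version of the unravelling from the completeness proof for distributed knowledge [FHV]. For nodes $u,v$ of a tree $T$, write $u\sim_Bv$ if every label on the undirected path between them includes $B$. In the $\mathsf{S5}$ case, call every node *$B$-live*. In the other cases, call $v$ $B$-live if it is entered by an edge whose label includes $B$.

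The *closure* $\mathrm{cl}(T)$ has the nodes, root and valuation of $T$, and
$$u\,R_B\,v\iff u\sim_Bv\text{ and }v\text{ is }B\text{-live}.$$
These relations satisfy $R_B=\bigcap_{i\in B}R_i$ and are MSO-definable in $T$. They are transitive and Euclidean, and they are reflexive in the $\mathsf{S5}$ case.

**Lemma 3.5** (Closure). If a tree $T$ is $P$-bisimilar to an $\mathsf L$-model $(M,s)$, then $\mathrm{cl}(T)$ is an $\mathsf L$-model that is $P$-bisimilar to $(M,s)$.

*Proof.* Let $\approx$ be $P$-bisimilarity on the disjoint union of the systems $T$ and $M$. Let $\Sigma_B(x)$ be the set of $\approx$-classes of the $B$-successors of $x$ in this union. It depends only on the class of $x$.

Let $v$ be a child of $u$ with label $C\supseteq B$. Choose worlds $w\approx u$ and $w'\in R_C(w)$ with $w'\approx v$. By (1), $w'\in R_B(w)=R_B(w')$. So $\Sigma_B(u)=\Sigma_B(v)$, and this set contains the class of $v$.

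Hence $\Sigma_B$ is constant on each $\sim_B$-class and contains the $\approx$-class of each $B$-live member; in the $\mathsf{S5}$ case, use the reflexivity of $M$. Conversely, every element of $\Sigma_B(u)$ is represented by a $B$-child of $u$, which is an $R_B$-successor in $\mathrm{cl}(T)$. So the $R_B$-successors of $u$ represent exactly $\Sigma_B(u)$, and $\approx$ is a $P$-bisimulation between $\mathrm{cl}(T)$ and $M$. It also transfers seriality. ∎

To measure distances, we read the labels along a branch with a counter. Its states are pairs $(j,G)$ with $j\in\mathbb N$ and $G\subseteq\mathcal A$. It starts in $(0,\varnothing)$ and moves by
$$(j,G)\cdot B=\begin{cases}(j,G\cap B)&\text{if }G\cap B\ne\varnothing,\\(j+1,B)&\text{otherwise.}\end{cases}$$
The *level* of a state, and of a node at which it is reached, is $j$. Let $T_{\le k}$ be the subtree of nodes of level at most $k$. For fixed $k$, a *frontier node* is a node of level $k+1$ whose parent has level $k$.

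**Lemma 3.6.**

1. The $k$-ball of $\mathrm{cl}(T)$ lies in $T_{\le k}$ and is determined by it.
2. For an $\mathsf L$-model $(M,s)$, the tree $\widehat M_{\le k}$ is determined by the $k$-ball of $(M,s)$.

*Proof.* (1) If $uR_iv$, then $v$ is reached from the last common ancestor of $u$ and $v$ by labels containing $i$. Such labels raise the level at most once, because after a rise $G$ keeps containing $i$. So an $R_i$-step raises the level by at most one. Since $T_{\le k}$ is closed under ancestors, it determines the relations of $\mathrm{cl}(T)$ among its nodes.

(2) The path to a node of level at most $k$ splits into at most $k$ stretches, each with a common agent. By transitivity it stays in the $k$-ball. ∎

### 3.3 Splitting and truncation

The next lemma is a standard consequence of the evaluation game.

**Lemma 3.7** (Splitting). Let $\Lambda$ be a set of groups. Over all systems, every $\psi\in\mathcal L_\mu$ is equivalent to a sentence
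$$\psi_0[\hat{\mathbf D}_{C_1}\chi_1/r_1,\dots,\hat{\mathbf D}_{C_l}\chi_l/r_l]$$
with no additional atoms, where the $\chi_j$ are sentences, $C_j\notin\Lambda$, and $\psi_0$ uses only groups in $\Lambda$. The alternation depth of $\psi_0$ is at most that of $\psi$.

*Proof.* For a subformula $\chi$, let $\chi^\circ$ be the sentence obtained by repeatedly replacing free variables by the subformulas that bind them. Eloise wins from $(w,\chi)$ exactly when $\chi^\circ$ holds at $w$.

Consider the outermost modal subformulas whose group $C$ is outside $\Lambda$. Replace $\hat{\mathbf D}_C\chi$ by a fresh atom standing for $\hat{\mathbf D}_C\chi^\circ$. Replace $\mathbf D_C\chi$ by the negation of a fresh atom standing for $\hat{\mathbf D}_C\neg\chi^\circ$. This ends the game at those positions in favour of the player who wins from them, so winning strategies remain winning. No dependency between variables is added. ∎

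**Lemma 3.8** (Truncation). Fix $k$, pointed systems $K_1,\dots,K_m$, a sentence $\psi\in\mathcal L_\mu$ and fresh atoms $c_1,\dots,c_m$. There is an anchored $\alpha$, using only the $c_j$ and the atoms of $\psi$, with the following property.

Let $(M,s)$ be a model in which every world satisfies exactly one $c_j$. In $\widehat M$, replace the subtree at each frontier node by $\widehat K_j$, where $c_j$ holds at that node. The resulting tree $T$ is again an $\omega$-expansion, and $T\vDash\psi$ iff $M,s\vDash\alpha$.

*Proof.* The tree $T$ is the $\omega$-expansion of the system obtained by putting the $K_j$ at the frontier of the ordinary unravelling.

For a counter state $q$ of level at most $k+1$, define $T(w,q)$ like $T$, but starting at the world $w$ with the counter in $q$. For every sentence $\chi$ we construct an anchored $\chi^q$ such that $T(w,q)\vDash\chi$ iff $M,w\vDash\chi^q$. A change of state raises the level or shrinks $G$, so we may use backward induction on $q$.

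If $q$ has level $k+1$, put $\chi^q=\bigvee\{c_j\mid K_j\vDash\chi\}$. Otherwise, split $\chi$ with respect to $\Lambda=\{B\mid q\cdot B=q\}$ and put
$$\chi^q=\chi_0\big[\hat{\mathbf D}_{C_j}\chi_j^{\,q\cdot C_j}/r_j\big]_j.$$
The set $\Lambda$ is empty or consists of the supersets of a nonempty $G$. Hence $\chi_0$ belongs to some $\mathcal L^i_\mu$, and $\chi^q$ is anchored.

Consider the nodes of $T(w,q)$ reached from the root by labels in $\Lambda$. Their projection to $M$ is a bisimulation for these labels, and the subtree at such a node over $v$ is $T(v,q)$. By induction, that node satisfies $\hat{\mathbf D}_{C_j}\chi_j$ iff $v$ satisfies $\hat{\mathbf D}_{C_j}\chi_j^{\,q\cdot C_j}$. This proves the equivalence. Take $\alpha=\psi^{(0,\varnothing)}$. ∎

## 4 Uniform Interpolation in the Anchored $\mu$-Calculus

A language has *uniform interpolation* over $\mathsf L$ if, for every formula $\phi$ and atom $p$, it has a formula $\psi$ such that:

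- $\psi$ uses only atoms of $\phi$ other than $p$;
- for every $p$-free $\chi$ in the language, $\phi\vDash_{\mathsf L}\chi$ iff $\psi\vDash_{\mathsf L}\chi$.

If all formulas without $p$ are invariant under $\{p\}$-bisimulation, then any formula over those atoms that defines $\tilde\exists p\,\phi$ is such a $\psi$.

### 4.1 $\mathcal L_{\mathbf D}$ may not contain the uniform interpolant

The operator $\mathbf K_1$ acts as a global modality for $\mathbf D_{12}$ and $\mathbf D_{13}$. This lets us adapt the familiar counterexamples for description logic terminologies [LW, Example 3].

**Proposition 4.1.** For $n\ge3$, $\mathcal L_{\mathbf D}$ lacks uniform interpolation over $\mathsf L$.

*Proof.* Let $\beta=p\to(q\land\mathbf D_{12}p\land\mathbf D_{13}p)$ and $\phi=p\land\beta\land\mathbf K_1\beta$. By transitivity, $\phi$ entails $(\mathbf D_{12}\mathbf D_{13})^mq$ for every $m$. So would a uniform interpolant $\psi$ omitting $p$.

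Take the $\mathsf{S5}$ model on $\mathbb N\cup\{*\}$ in which $R_1$ is universal, the sets $\{2j,2j+1\}$ are $R_2$-classes, the sets $\{2j+1,2j+2\}$ are $R_3$-classes, and all other classes are singletons. Let $q$ fail only at $0$, and let $p$ hold only at $*$. Then $\phi$, and hence $\psi$, holds at $*$.

By induction, a formula of depth $d$ over $\{q\}$ has the same value at $*$ and at every $j>d$. Indeed, formulas $\mathbf K_1\chi$ are constant, and every other relation is reflexive and moves by at most one. So $\psi$ holds at some $j\in\mathbb N$. But $(\mathbf D_{12}\mathbf D_{13})^mq$ fails at $j$ for large $m$. ∎

**Remark.** This contradicts the theorems of [WF, Subsections 5.2 and 5.3] for $n\ge3$. Step 2-1 of their construction supplies siblings only to the worlds made in Step 1. However, a sibling made for $\{1,2\}$ needs siblings of its own for $\{1,3\}$, and so on indefinitely.

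### 4.2 Forgetting preserves the radius

The first part of the next lemma follows the approach of [DLF, DL08], which transfers bisimulation quantifiers through a definable closure of the relations.

**Lemma 4.2.** For $\phi\in\mathcal L_\mu$, the property $\tilde\exists P\,\phi$ is defined by some $\psi\in\mathcal L_\mu$ that uses only atoms of $\phi$ outside $P$. If $\phi$ has radius at most $k$, then so does $\psi$.

*Proof.* Theorem 2.1 gives a sentence $\psi$ over these atoms such that, for every $\omega$-expansion $T$,
$$T\vDash\psi\iff\mathrm{cl}(T')\vDash\phi\ \text{ for some $P$-variant $T'$ of $T$}.\tag{2}$$

Suppose $M,s\vDash\psi$. Then (2) gives a $P$-variant $T'$ of $\widehat M$ with $\mathrm{cl}(T')\vDash\phi$. By Lemma 3.5, $(M,s)\in\tilde\exists P\,\phi$.

Conversely, let $(N,t)$ be an $\mathsf L$-model of $\phi$ that is $P$-bisimilar to $(M,s)$. By Lemma 3.5, $\mathrm{cl}(\widehat N)\vDash\phi$. So $\widehat N\vDash\psi$, and $M,s\vDash\psi$ by invariance.

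Now let $\phi$ have radius at most $k$. Suppose that $M,s\vDash\psi$, with witness $T'$, and that $(M_1,s_1)$ has an isomorphic $k$-ball. By Lemma 3.6(2), some $P$-variant $T''$ of $\widehat M_1$ satisfies $T''_{\le k}\cong T'_{\le k}$. By Lemmas 3.5 and 3.6(1), the two closures are $\mathsf L$-models with isomorphic $k$-balls. So $\mathrm{cl}(T'')\vDash\phi$, and $M_1,s_1\vDash\psi$. ∎

In particular, forgetting in a formula of modal depth $k$ yields a property of radius at most $k$. This takes the place of a bound on modal depth.

**Lemma 4.3.** Every $\phi\in\mathcal L_\mu$ of finite radius is equivalent over $\mathsf L$ to an anchored sentence with no additional atoms.

*Proof.* Let the radius be at most $k$. By Theorem 2.1, choose $\psi$ that holds in an $\omega$-expansion $T$ iff $\mathrm{cl}(T)\vDash\phi$. Apply Lemma 3.8 with $m=1$, with $\top$ for $c_1$, and with $K_1$ a single point carrying a loop for every group.

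For an $\mathsf L$-model $(M,s)$, let $T$ be the resulting tree. Its closure is an $\mathsf L$-model, because in the serial case every node has an $\{i\}$-child for every $i$. Also $T_{\le k}=\widehat M_{\le k}$. Therefore
$$M,s\vDash\phi\iff\mathrm{cl}(\widehat M)\vDash\phi\iff\mathrm{cl}(T)\vDash\phi\iff T\vDash\psi\iff M,s\vDash\alpha.\qquad∎$$

### 4.3 The least extension with uniform interpolation

An *extension* of $\mathcal L_{\mathbf D}$ is any language containing it, interpreted on pointed $\mathsf L$-models, that meets two conditions.

- Each formula has finitely many atoms, and its truth does not depend on other atoms.
- The language is closed under simultaneous substitution, with the usual meaning and the usual set of atoms.

Bisimulation invariance is not required. The proof below localizes the known way of obtaining fixed points from bisimulation quantifiers and a master modality [DH, Ho].

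**Theorem 4.4.** The anchored sentences have uniform interpolation over $\mathsf L$. Every extension of $\mathcal L_{\mathbf D}$ with uniform interpolation over $\mathsf L$ expresses all anchored sentences.

*Proof.* By Fact 3.4 and Lemmas 4.2 and 4.3, the anchored sentences are closed under forgetting. This gives the first claim.

Let $\mathcal E$ be an extension with uniform interpolation. By closure under substitution, it suffices to express $\mathcal L_\mu^i$. We use induction on formulas, reading free variables as atoms. By duality, the only case to treat is $\nu p.\alpha$, where $\alpha$ is already expressed in $\mathcal E$. Let $\psi$ be the uniform interpolant, omitting $p$, of
$$\theta=p\land(p\to\alpha)\land\mathbf K_i(p\to\alpha).$$

If $\nu p.\alpha$ holds at $s$, then reinterpreting $p$ as this fixed point makes $\theta$ true at $s$. Since $\psi$ omits $p$, we obtain $\nu p.\alpha\vDash_{\mathsf L}\psi$.

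Next, let $\theta$ hold at $s$, and put $U=\{s\}\cup R_i(s)$. This set is closed under $R_i$. So every $p$-world of $U$ satisfies $\theta$, and hence $\psi$. The truth of $\alpha$ at $s$ depends only on $U$ and is monotone in $p$. Thus $\alpha[\psi/p]$ holds at $s$.

We have shown that $\theta\vDash_{\mathsf L}\alpha[\psi/p]$. The conclusion omits $p$, so $\psi\vDash_{\mathsf L}\alpha[\psi/p]$. By the Knaster–Tarski theorem, $\psi\vDash_{\mathsf L}\nu p.\alpha$. ∎

## 5 Rounds of Forgetting in $\mathsf{K45}_n\mathbf D$, $\mathsf{KD45}_n\mathbf D$, and $\mathsf{S5}_n\mathbf D$

### 5.1 Three rounds suffice

A *scheme* $\mathcal S$ consists of a finite set $Q$ of states, finitely many *tests* $(q,\alpha,q')$ with $\alpha\in\mathcal L_{\mathbf D}$, and *moves* $(q,B,q')$. On a model it defines a graph whose vertices are the pairs $(w,q)$. A test gives an edge $(w,q)\to(w,q')$ when $w\vDash\alpha$. A move gives edges $(w,q)\to(v,q')$ for all $v\in R_B(w)$.

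For $\psi\in\mathcal L_\mu$, take a fresh atom $e_\chi$ for each subformula $\chi$ that is a disjunction or begins with a diamond. The scheme $\mathcal S_\psi$ has the subformulas as states, with their priorities, and the following transitions.

- Tests $\top$ lead from a conjunction to its conjuncts, and from a fixed point formula and its variable to the body.
- Tests $e_\chi$ and $\neg e_\chi$ lead from $\chi=\chi_1\lor\chi_2$ to $\chi_1$ and $\chi_2$, respectively.
- A $B$-move leads from $\mathbf D_B\chi_1$ to $\chi_1$.
- A $B$-move leads from $\chi=\hat{\mathbf D}_B\chi_1$ to a new state of priority $0$, from which a test $e_\chi$ leads to $\chi_1$.

Call $(w,\chi)$ *lost* if $\chi$ is a literal or constant false at $w$, or if $\chi=\hat{\mathbf D}_B\chi_1$ and $w\nvDash\hat{\mathbf D}_Be_\chi$. A *refutation* in $(M,s)$ is a path from $(s,\psi)$ that either reaches a lost vertex or is infinite and violates the parity condition.

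**Lemma 5.1.** A pointed $\mathsf L$-model satisfies $\psi$ iff the atoms $\bar e$ can be interpreted so that there is no refutation.

*Proof.* If there is no refutation, Eloise wins by following the atoms $\bar e$.

Conversely, modify the game so that from $(w,\chi)$, with $\chi=\hat{\mathbf D}_B\chi_1$, play first passes to a position $(R_B(w),\chi)$ of priority $0$, where Eloise chooses a world. Take a positional winning strategy, defined at all her positions that have a move. For a disjunction, let $e_\chi$ record her choice. For a diamond, make $e_\chi$ true at the chosen worlds.

By (1), the sets $R_B(w)$ are pairwise equal or disjoint. So each nonempty one contains exactly one $e_\chi$-world. A refutation would therefore be a play lost by her strategy. ∎

For a scheme with an initial state $q_0$ and a set $F\subseteq Q$, let $\mathrm{Acc}(\mathcal S)$ be the property that some path from $(s,q_0)$ visits $F$ infinitely often.

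The existence of a refutation is $\mathrm{Acc}(\mathcal S^+_\psi)$, where $\mathcal S^+_\psi$ has initial state $\psi$ and extends $\mathcal S_\psi$ as follows.

- For each odd priority $d$, add a copy of the part with priorities at most $d$. Add a test $\top$ from each state to its copy. Put the states of priority $d$ in this copy into $F$.
- Add one more state of $F$, with a $\top$-loop. It is entered from each state by the test saying that the vertex is lost.

**Lemma 5.2.** Suppose that, on $\mathsf L$-models, every path of $\mathcal S$ stays within distance $k$ of its first world. Then $\mathrm{Acc}(\mathcal S)=\tilde\exists\bar z\,\tilde\forall\bar r\,\phi$ for some $\phi\in\mathcal L_{\mathbf D}$.

*Proof.* Take fresh atoms $r_q$ for $q\in Q$ and $z_q$ for $q\in F$. Let $y_q$ be $r_q\lor z_q$ if $q\in F$, and $r_q$ otherwise. Put
$$\mathit{next}_q=\bigvee_{(q,\alpha,q')}(\alpha\land y_{q'})\ \lor\bigvee_{(q,B,q')}\hat{\mathbf D}_By_{q'}.$$
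Let $\mathbf E^k\chi$ be the conjunction of all $\mathbf K_{i_1}\cdots\mathbf K_{i_j}\chi$ with $0\le j\le k$, and put
$$\phi=\Big(\mathbf E^{2k}\bigwedge_{q\in Q}(\mathit{next}_q\to r_q)\Big)\to\Big(r_{q_0}\land\mathbf E^k\bigwedge_{q\in F}(z_q\to r_q)\Big).$$

Call $(w,q)$ *marked* if $q\in F$ and $w\vDash z_q$. Call a vertex *good* if a nonempty path leads from it to a marked vertex. We claim that $\forall\bar r\,\phi$ is equivalent to:

$(*)$ the vertex $(s,q_0)$ and all marked vertices within distance $k$ of $s$ are good.

For one direction, interpret $\bar r$ as the set of good vertices, which makes the antecedent true. For the other, assume the antecedent. A path witnessing that a vertex within distance $k$ is good stays within distance $2k$. Backward induction along it shows that the vertex belongs to $\bar r$.

Now $(*)$ holds for some $\bar z$ iff $\mathrm{Acc}(\mathcal S)$ holds. Given an accepting path, mark its $F$-vertices. Given $(*)$, concatenate paths from one marked vertex to the next; every vertex reached from $(s,q_0)$ is within distance $k$.

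Condition $(*)$ is invariant under $\bar r$-bisimulation, and $\mathrm{Acc}(\mathcal S)$ is invariant under $\bar z$-bisimulation. Apply Fact 3.2 twice. ∎

**Theorem 5.3.** For a property $X$ of pointed $\mathsf L$-models, the following are equivalent.

1. $X\in\mathcal F_m$ for some $m$.
2. $X$ is $\mathcal L_\mu$-definable and has finite radius.
3. $X$ is defined by an anchored sentence.
4. $X=\tilde\exists P_1\,\tilde\forall P_2\,\tilde\exists P_3\,\phi$ for some $\phi\in\mathcal L_{\mathbf D}$.

*Proof.* The properties in (2) include $\mathcal F_0$ and are closed under Boolean connectives and modalities. So Lemma 4.2 gives (1)⇒(2). Lemma 4.3 gives (2)⇒(3), and (4)⇒(1) is immediate.

Let $\psi$ be anchored. By Lemma 5.1 and Fact 3.2,
$$\psi=\tilde\exists\bar e\,\neg\mathrm{Acc}(\mathcal S^+_\psi).\tag{3}$$
Paths of $\mathcal S_\psi^+$ change worlds only as plays of the evaluation game do. By Fact 3.4, Lemma 5.2 applies, and (4) follows. ∎

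### 5.2 Two rounds do not suffice

Let $\mathrm{Fin}(\mathcal S)$ be the property that the graph of $\mathcal S$, over the submodel generated by the actual world, has no infinite path. Put $c_n=2^{n+1}+2$. The following lemma is proved in the appendix.

**Lemma 5.4** (Bounded alternation). For every $\phi\in\mathcal L_{\mathbf D}$ and every scheme $\mathcal S$, the property $\tilde\exists P\,(\phi\land\mathrm{Fin}(\mathcal S))$ is defined by a sentence of alternation depth at most $c_n$. The property $\tilde\exists P\,\phi$ is defined by a $\mu$-free sentence.

**Lemma 5.5.** Every property in $\mathcal F_2$ is defined by a sentence of alternation depth at most $c_n$.

*Proof.* It suffices to treat $\tilde\exists P\,\psi$ with $\psi\in\mathcal F_1$. By Lemma 5.4, we may assume that $\psi$ is built from $\mu$-free and $\nu$-free sentences by $\land$, $\lor$ and modalities. Call a state of $\mathcal S_\psi$ *odd* if it belongs to one of the $\nu$-free constituents. An infinite path violates the parity condition iff it eventually stays among odd states.

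So there is no refutation iff some set $Z$ of vertices over the generated submodel satisfies these conditions:

- $Z$ contains $(s,\psi)$;
- $Z$ is closed under edges and contains no lost vertex;
- $Z$ contains no infinite path through odd states.

Code $Z$ by fresh atoms $z_q$. The second condition says that a certain $\gamma\in\mathcal L_{\mathbf D}$ holds throughout the generated submodel. Let $\mathcal S$ be the odd part of $\mathcal S_\psi$, with each transition out of $q$ preceded by a test $z_q$, together with an isolated state whose loop tests $\neg\gamma$.

By Lemma 5.1, $\psi=\exists\bar e\bar z\,(z_\psi\land\mathrm{Fin}(\mathcal S))$. By Lemma 4.2, $\tilde\exists P\,\psi$ is invariant under $(P\cup\bar e\cup\bar z)$-bisimulation. It therefore equals $\tilde\exists(P\cup\bar e\cup\bar z)\,(z_\psi\land\mathrm{Fin}(\mathcal S))$, and Lemma 5.4 applies. ∎

**Lemma 5.6.** Let $n\ge3$. For every $m$, some sentence of $\mathcal L^1_\mu$ is not equivalent over $\mathsf L$ to any sentence of alternation depth at most $m$.

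*Proof.* Take $\beta$ from Theorem 2.2, written with $\mathbf K_2$ and $\mathbf K_3$. For every bimodal sentence of alternation depth at most $m$, choose a model with two equivalence relations on which it differs from $\beta$.

We may assume that $R_2\cap R_3$ is the identity in these models. To arrange this, replace the set $S$ of worlds by $S\times Z$, where $Z$ is the free abelian group on $S$. Put $(w,g)R_2(v,h)$ iff $wR_2v$ and $g=h$. Put $(w,g)R_3(v,h)$ iff $wR_3v$ and $g+w=h+v$. The projection is a bisimulation for $R_2$ and $R_3$.

Let $N$ be the disjoint union of the chosen models, with $R_1$ universal and $R_i$ the identity for $i>3$. It is an $\mathsf L$-model. In it, $R_{12}=R_2$ and $R_{13}=R_3$, and every remaining group other than $\{1\}$ has the identity relation.

Let $\alpha\in\mathcal L_\mu^1$ be $\beta$ with $\mathbf D_{12},\mathbf D_{13}$ in place of $\mathbf K_2,\mathbf K_3$. Suppose that $\alpha$ is equivalent to a sentence $\psi$ of alternation depth at most $m$. Split $\psi$ with respect to the groups other than $\{1\}$. The substituted sentences are constant on $N$, so replace them by $\top$ or $\bot$. Then rename $\mathbf D_{12},\mathbf D_{13}$ as $\mathbf K_2,\mathbf K_3$, and delete the identity modalities.

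The result is a bimodal sentence of alternation depth at most $m$ that agrees with $\beta$ throughout $N$. This contradicts the choice of $N$. ∎

**Theorem 5.7.** Let $n\ge3$. Then
$$\mathcal F_0\subsetneq\mathcal F_1\subsetneq\mathcal F_2\subsetneq\mathcal F_3=\mathcal F_4=\cdots.$$
Moreover, no extension generated under substitution by $\mathcal L_{\mathbf D}$ and finitely many sentences of $\mathcal L_\mu$ has uniform interpolation over $\mathsf L$.

*Proof.* Theorem 5.3 gives the equalities. Together with Lemmas 5.5 and 5.6, it gives $\mathcal F_2\ne\mathcal F_3$. An earlier equality would propagate upwards, so the earlier inclusions are strict too.

A finitely generated extension has bounded alternation depth. By Lemma 5.6 it misses an anchored property, so Theorem 4.4 excludes uniform interpolation. ∎

## 6 Forgetting and Common Knowledge

Common knowledge $\mathbf C\phi$ says that $\phi$ holds at every world reachable by a nonempty path. It is $\mathcal L_\mu$-definable, but for $n\ge2$ the property $\mathbf Cq$ has no finite radius. So forgetting atoms cannot produce it. We show that forgetting an agent can.

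### 6.1 Forgetting agents

In this subsection the finite set of agents may vary, with the same frame conditions. Let $X$ be a property over $\mathcal A\cup\{a\}$, where $a\notin\mathcal A$. Let $\tilde\exists a\,X$ be the class of pointed $\mathsf L$-models over $\mathcal A$ that are bisimilar to the $\mathcal A$-reduct of a member of $X$. Put $\tilde\forall a=\neg\tilde\exists a\neg$.

**Theorem 6.1.** For a property $X$ over $\mathcal A$, the following are equivalent.

1. $X$ is obtained from $\mathcal L_{\mathbf D}$-formulas over finite supersets of $\mathcal A$ by Boolean connectives, modalities, and forgetting atoms and agents.
2. $X$ is $\mathcal L_\mu$-definable.
3. $X=\tilde\exists P_1\,\tilde\forall a\,\tilde\forall P_2\,\tilde\exists P_3\,\phi$ for some $\mathcal L_{\mathbf D}$-formula $\phi$ over $\mathcal A\cup\{a\}$.

*Proof.* (3)⇒(1) is immediate.

(2)⇒(3). Equation (3) holds for every $\psi\in\mathcal L_\mu$. Let $\mathcal S^a$ result from $\mathcal S^+_\psi$ by turning each $B$-move into a $(B\cup\{a\})$-move. Every path of $\mathcal S^a$ is a path of $\mathcal S_\psi^+$, and the converse holds when $R_a$ is universal. Hence
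$$\mathrm{Acc}(\mathcal S^+_\psi)=\tilde\exists a\,\mathrm{Acc}(\mathcal S^a).$$
Since $R_a$ is transitive, Lemma 5.2 applies to $\mathcal S^a$ with $k=1$.

(1)⇒(2). By Lemma 4.2, it remains to define $\tilde\exists a\,\phi$ for a $\mu$-sentence $\phi$ over $\mathcal A\cup\{a\}$. Choose $\psi$ that holds in an $\omega$-expansion $T$ iff $\mathrm{cl}(T)$ is an $\mathsf L$-model of $\phi$. Split $\psi$ as $\psi_0[\hat{\mathbf K}_a\chi_j/r_j]_j$, with respect to the groups other than $\{a\}$. Call a valuation of $\bar r$ *realizable* if some pointed system gives these values to the sentences $\hat{\mathbf K}_a\chi_j$.

Let $\theta$ be the MSO sentence about trees over $\mathcal A$ that says: one can add $a$ to some labels, and give each node a realizable valuation of $\bar r$, so that $\psi_0$ holds at the root. We show that $\theta^*$ defines $\tilde\exists a\,\phi$.

For a tree $T$ over $\mathcal A\cup\{a\}$, let $T^-$ be obtained by deleting the $\{a\}$-edges with their subtrees and removing $a$ from the other labels.

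Let $(N,t)$ be an $\mathsf L$-model of $\phi$. Then $\widehat N\vDash\psi$ by Lemma 3.5, so $(\widehat N)^-\vDash\theta$. This tree is isomorphic to the $\omega$-expansion of the reduct of $N$, because $R_{B\cup\{a\}}\subseteq R_B$. Hence the reduct, and every model bisimilar to it, satisfies $\theta^*$.

Conversely, let $M,s\vDash\theta^*$. Relabel $\widehat M$ as $\theta$ provides. At each node, attach by $\{a\}$-edges the unravelled $\{a\}$-successors of a pointed system realizing the chosen valuation. The resulting tree $K$ satisfies $\psi$, so $\mathrm{cl}(\widehat K)$ is an $\mathsf L$-model of $\phi$. The part of its reduct generated by the root is $\mathrm{cl}((\widehat K)^-)$. Since $(\widehat K)^-$ is bisimilar to $(M,s)$, so is its closure, by Lemma 3.5. ∎

### 6.2 Uniform interpolation with propositional common knowledge

The language $\mathcal L^{\mathbf D}_{\mathbf{PC}}$ of [WF] adds to $\mathcal L_{\mathbf D}$ the formulas $\mathbf C\pi$ with $\pi$ propositional. Call a sentence *PC-anchored* if it results from an anchored sentence by substituting such formulas for atoms.

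**Lemma 6.2.** If $\phi$ is PC-anchored, then $\tilde\exists P\,\phi$ is defined by a PC-anchored sentence over the set $P_0$ of atoms of $\phi$ outside $P$.

*Proof.* Let the underlying anchored sentence have rank $k$, and take $\psi$ as in (2). The *outline* of a tree over a set of atoms consists of:

- the tree cut just below its frontier nodes, with its labels and the valuations of those atoms;
- for each frontier node, the set of valuations of those atoms occurring strictly below it.

First, the outline of $T$ over $P\cup P_0$ determines whether $\mathrm{cl}(T)\vDash\phi$. Let $x$ lie in the subtree of a frontier node $v$, and let $y$ lie outside it. The path between them contains the edge into $v$. So $yR_ix$ implies $yR_iv$, and $xR_iy$ implies $vR_iy$. Hence the worlds reachable from a node of $T_{\le k}$ are those reachable in the closure of the cut tree, together with all descendants of the frontier nodes among them. The outline thus determines the formulas $\mathbf C\pi$ on $T_{\le k}$, and Lemma 3.6(1) gives the claim.

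Second, $\omega$-expansions with the same outline over $P_0$ agree on $\psi$. A valuation that occurs strictly below a frontier node occurs there infinitely often. So every $P$-variant of one tree is matched by a $P$-variant of the other with the same outline over $P\cup P_0$. Now apply (2).

Finally, classify worlds by their $P_0$-valuation and the set of $P_0$-valuations reachable from them. There are finitely many nonempty classes, each defined by a Boolean combination $\beta_j$ of atoms and formulas $\mathbf C\pi$. Choose a pointed $\mathsf L$-model $K_j$ in each class, and apply Lemma 3.8 with $c_j$ interpreted as $\beta_j$. The resulting tree has the same outline over $P_0$ as $\widehat M$. So $\psi$ is equivalent to $\alpha[\bar\beta/\bar c]$. ∎

**Theorem 6.3.** Each of $\mathsf{K45}_n\mathbf{DPC}$, $\mathsf{KD45}_n\mathbf{DPC}$ and $\mathsf{S5}_n\mathbf{DPC}$ has uniform interpolation iff $n\le2$. For $n\le2$, every anchored sentence is equivalent over $\mathsf L$ to a formula of $\mathcal L_{\mathbf D}$.

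*Proof.* For $n\ge3$, the proof of Proposition 4.1 applies unchanged, because each $\mathbf C\pi$ is constant on the model used there.

Let $n=2$, and restrict valuations $V$ to a finite set of atoms. Put
$$f(w)=\big(V(w),\{V(v)\mid v\in R_{12}(w)\}\big),\qquad g(w)=\big(f(w),\{f(v)\mid v\in R_1(w)\}\big).$$
By (1), an $R_1$-step preserves the second component of $g$, and an $R_{12}$-step also preserves that of $f$. So equality of $g$ is a bisimulation for $R_1$ and $R_{12}$ between any two $\mathsf L$-models.

The function $g$ has finitely many values, each definable in $\mathcal L_{\mathbf D}$. Hence every sentence of $\mathcal L^1_\mu$ is equivalent to an $\mathcal L_{\mathbf D}$-formula over the same atoms. The same holds for $\mathcal L_\mu^2$, and so for all anchored sentences. For $n=1$, omit $R_{12}$. By Lemma 6.2, $\mathcal L^{\mathbf D}_{\mathbf{PC}}$ is closed under forgetting. ∎

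## 7 Conclusion

Forgetting an atom lets a formula iterate inside the worlds that one agent considers possible, and it adds exactly the fixed points of such iterations. Forgetting that agent as well removes the restriction. The table applies to $\mathsf{K45}$, $\mathsf{KD45}$ and $\mathsf{S5}$ alike.

| | $n\le2$ | $n\ge3$ |
|---|---|---|
| $\mathcal L_{\mathbf D}$ with forgetting of atoms | $\mathcal L_{\mathbf D}$ | anchored sentences |
| Rounds of atom forgetting needed | $0$ | $3$ |
| Least extension with uniform interpolation | $\mathcal L_{\mathbf D}$ | anchored sentences |
| $\mathcal L_{\mathbf D}$ with forgetting of atoms and auxiliary agents | $\mathcal L_\mu$ | $\mathcal L_\mu$ |
| Uniform interpolation in $\mathcal L^{\mathbf D}_{\mathbf{PC}}$ | yes | no |

We leave two questions open. Does the alternation depth needed for $\mathcal F_2$ grow with $n$? Is $\mathcal L_\mu$ the least extension that has uniform interpolants for agents as well as atoms?

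## Appendix A The deferred proof

*Proof of Lemma 5.4.* We describe forgetting by a game on types, in the manner of [LW, Theorem 15]. As with two-way automata [Va], types also summarize finite detours. The main point is that the winning condition needs a number of priorities depending only on $n$.

**The game.** Let $\Gamma$ be the set of subformulas of $\phi$ and of the tests of $\mathcal S$, written with Boolean connectives and the $\mathbf D_B$. Let $I$ consist of the states $q\in Q$ and the pairs $(C,q)$ with $C$ a group. For $G\subseteq\mathcal A$, put $I_G=\{(C,q)\mid C\subseteq G\}$.

A *type* is a triple $t=(H,\mathcal R,\succ)$. Here $H\subseteq\Gamma$ respects the Boolean connectives, $\mathcal R$ is a set of groups (all groups in the $\mathsf{S5}$ case), and $\succ$ is a strict partial order on $I$. We require:

- (T1) if $\mathbf D_B\chi\in H$ and $B\in\mathcal R$, then $\chi\in H$;
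- (T2) $q\succ q'$ for every test $(q,\alpha,q')$ with $\alpha\in H$; $q\succ(B,q')$ for every move $(q,B,q')$; and $(B,q)\succ q$ for all $B\in\mathcal R$ and $q\in Q$.

Write $t\to_Bt'$ if $\mathcal R'$ contains all groups $C\subseteq B$, the sets $H,H'$ agree on all $\mathbf D_C\chi$ with $C\subseteq B$, and the two orders agree on $I_B$.

A position of the game on $M$ is a pair $(w,t)$ such that $H$ agrees with $w$ on the atoms in $\Gamma\setminus P$. In each round Abelard does one of the following.

- He picks $B$ and $v\in R_B(w)$. Eloise must give a position $(v,t')$ with $t\to_Bt'$.
- He picks $\mathbf D_B\chi\in\Gamma\setminus H$. Eloise must give a position $(v,t')$ with $v\in R_B(w)$, $t\to_Bt'$ and $\chi\notin H'$.

A player who cannot move loses. An infinite play yields a sequence $t_0\to_{B_0}t_1\to_{B_1}\cdots$. A *thread* is an infinite sequence $(a_j)_{j\ge j_0}$ with $a_j\in I_{B_j}$ and $a_j\succeq_{j+1}a_{j+1}$, where $\succeq_j$ is the reflexive closure of the order of $t_j$. It is *bad* if infinitely many of these steps are strict. Eloise wins if there is no bad thread.

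We claim that $(M,s)\in\tilde\exists P\,(\phi\land\mathrm{Fin}(\mathcal S))$ iff Eloise wins from some $(s,t)$ with $\phi\in H$.

**From a model to a strategy.** Let $N$ be a generated $\mathsf L$-model of $\phi\land\mathrm{Fin}(\mathcal S)$ that is $P$-bisimilar to $(M,s)$. Add to its graph the vertices $(B,q,R_B(u))$, each with edges to all $(v,q)$ with $v\in R_B(u)$. Route every move $(q,B,q')$ from $(u,q)$ through $(B,q',R_B(u))$. There is still no infinite path.

At a world $u$, let $q$ name $(u,q)$, and let $(B,q)$ name $(B,q,R_B(u))$. Assign to $u$ the type consisting of the members of $\Gamma$ true at $u$, the groups $B$ with $uR_Bu$, and the order given by nonempty paths between named vertices.

If $uR_Bv$, then by (1) each member of $I_B$ names the same vertex at $u$ and at $v$, and the two types are related by $\to_B$. So Eloise can always answer by following the bisimulation. A bad thread would give an infinite path, so she wins.

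**From a strategy to a model.** Let $T$ be the tree of finite plays that follow a winning strategy, with edges labelled by the groups played. At a node ending in $(w,t)$, read the atoms of $P\cap\Gamma$ from $H$ and all other atoms from $w$. Then $T$ is $P$-bisimilar to $(M,s)$. By Lemma 3.5, so is the $\mathsf L$-model $\mathrm{cl}(T)$.

By induction, a formula of $\Gamma$ holds at a node $u$ of $\mathrm{cl}(T)$ iff it belongs to the set $H$ at $u$. Indeed, if $\mathbf D_B\chi$ belongs to this set, it does so throughout the $\sim_B$-class $[u]_B$, and (T1) applies at every $B$-live node. If it does not, Abelard's second kind of move provides a child refuting $\chi$. In particular, $\phi$ holds at the root.

To prove $\mathrm{Fin}(\mathcal S)$, let the *bag* of $u$ consist of the vertices $(u,q)$ and $(B,q,[u]_B)$. Index it by $I$, and order it by the order $\succ_u$ of the type at $u$. The nodes whose bags contain a given vertex form a connected set. Two bags joined by a $B$-edge share exactly the vertices indexed by $I_B$, and they order them alike.

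A *chain* is a sequence of vertices in which every step is a strict descent in some bag. By (T2), an infinite path of $\mathcal S$ gives an infinite chain. We first show:

$(\dagger)$ If a finite chain with at least one step leads from $x$ to $y$, and both lie in the bag of $u$, then $x\succ_uy$.

Choose a node witnessing each step, and use induction on the least connected set containing these nodes and $u$. If it is $\{u\}$, use transitivity. Otherwise take a leaf $v\ne u$ of this set, with neighbour $v'$. Both ends of a maximal run of steps witnessed at $v$ also lie in bags of other nodes of the set, and hence in the bag of $v'$. By transitivity and agreement of the orders, the run can be replaced by one step witnessed at $v'$. Doing so for all such runs makes the set smaller. This proves $(\dagger)$.

Suppose there is an infinite chain. By $(\dagger)$ it repeats no vertex, so it meets each bag finitely often. The nodes whose bags meet it form a connected set; let $u_0$ be its top node. We define a branch $u_0,u_1,\dots$, with $y_j$ the last vertex of the chain in the bag of $u_j$, such that all vertices after $y_j$ occur only strictly below $u_j$.

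This condition holds for $u_0$. Given $u_j$, the nodes whose bags contain a vertex after $y_j$ form a connected set. They therefore lie in the subtree of a single child, which we take as $u_{j+1}$. Since $y_j$ shares a bag with its successor, it lies in the bag of $u_{j+1}$. So $y_{j+1}$ is $y_j$ or a later vertex, and the condition is preserved.

By $(\dagger)$, the indices of the $y_j$ form a thread, which is strict whenever $y_{j+1}\ne y_j$. The sequence $(y_j)$ is not eventually constant, for otherwise the next vertex of the chain would lie below every $u_j$. So the thread is bad, contradicting the choice of strategy. This proves the claim.

**The winning condition.** A play has no bad thread iff, for some $G\subseteq\mathcal A$,

- (a) almost all $B_j$ include $G$, and
- (b) no thread avoids $I_G$.

Suppose there is no bad thread, and let $G$ be the set of agents belonging to almost all $B_j$. Then (a) holds. Every thread is eventually constant, with a value $(C,q)$ such that $C\subseteq B_j$ for almost all $j$. This value lies in $I_G$, so (b) holds.

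Conversely, assume (a) and (b), and let $(a_j)$ be a bad thread. Tails of threads are threads, so some $a\in I_G$ occurs in it infinitely often. Take an occurrence at a time $j$ from which all labels include $G$. For $l\ge j$, both $a$ and $a_l$ lie in $I_{B_l}$. By induction, $a\succeq_la_l$, and the inequality is strict after the first strict step. A later occurrence of $a$ then contradicts irreflexivity.

Condition (a) is a deterministic co-Büchi condition. Condition (b) is recognized by a deterministic Büchi automaton, using the breakpoint construction of [MH]. The automaton stores the endpoints of the finite thread segments that begin at the last reset and avoid $I_G$. When none remains, it visits an accepting state and resets. By König's lemma, it resets infinitely often iff (b) holds.

The winning condition is therefore recognized by a deterministic Rabin automaton with $2^n$ pairs. The index appearance record [GTW] turns this into a deterministic parity automaton with at most $c_n$ priorities.

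The product of the game with this automaton is the acceptance game of a modal parity automaton. Its states are pairs $(t,d)$ of a type and an automaton state. Its transition formula at $(t,d)$ is the conjunction of the literals that $H$ prescribes outside $P$ with
$$\bigwedge_B\mathbf D_B\bigvee_{t\to_Bt'}(t',d')\ \land\bigwedge_{\mathbf D_B\chi\in\Gamma\setminus H}\hat{\mathbf D}_B\bigvee_{t\to_Bt',\ \chi\notin H'}(t',d'),$$
where $d'$ is the successor of $d$ on the letter $(B,t')$. Taking the disjunction over the initial types with $\phi\in H$ gives a sentence of alternation depth at most $c_n$.

For $\tilde\exists P\,\phi$, take $Q=\varnothing$. There are then no threads, so a single even priority suffices and the sentence is $\mu$-free. ∎
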